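\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Qimdp}{\mathcal{Q}}
\newcommand{\Aimdp}{\mathcal{A}}
\newcommand{\Pup}{\hat{P}}
\newcommand{\Plow}{\check{P}}

\title{A Short Proof of the Max-Min Decomposition for\\ Continuous-Action Interval Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-action Interval Markov Decision Processes (caIMDPs) are finite-state models in which each action determines an interval for every transition probability. Delimpaltadakis, Lahijanian, Mazo and Laurenti proved that the max-min problem of value iteration over a caIMDP splits into one maximization over the actions for each successor state. Their proof uses Lagrangian duality and a case analysis. A shorter proof, implicit in work of Jafarpour and Coogan, locates a critical state through cumulative sums of the bounds and constructs a worst-case distribution. Here, we prove the full theorem with neither duality nor that construction. We take any worst-case distribution and look at its least valuable state that still has room for more probability. One identity and one transfer of probability mass then give the result.
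\end{abstract}

\section{Introduction}
\subsection{Motivation and Contributions}
Interval Markov Decision Processes (IMDPs) describe a controller facing an adversary, who selects the transition probabilities within given bounds \cite{givan}. With finitely many actions, a step of value iteration can be carried out by finding the adversary's best reply to each action in turn. With a continuum of actions, this enumeration is impossible. The main result of Delimpaltadakis, Lahijanian, Mazo and Laurenti \cite[Theorem 3.2]{dlml} removes the adversary altogether: in a model with $n$ states, the max-min problem can be replaced by $n$ explicit maximizations over the action set. All the tractable cases found in \cite{dlml} rest on this theorem.

The existing routes to the theorem first solve the adversary's problem, either through its dual or by constructing an optimal distribution. We show that this step can be skipped. The $n$ objective functions are lower bounds on the adversary's value, and the theorem only asks that \emph{one} of them be tight for each action. A tight one can be read off from an arbitrary minimizer, without computing that minimizer. The resulting proof takes a few lines (Section~\ref{sec:proofs}). It holds for any non-empty action set, requires no regularity of the bounds, and needs no separate treatment of ties.

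\subsection{Related work}
For a fixed action, the adversary solves a continuous knapsack problem. Its greedy solution is due to Dantzig \cite{dantzig}; the version for IMDPs was given by Givan, Leach and Dean \cite{givan} and is used in current tools \cite{intervalmdp}. Nilim and El Ghaoui \cite{nilim} instead use duality to reach a scalar piecewise-linear problem, and the proof in \cite{dlml} is of the same kind.

The closest work to ours is by Jafarpour and Coogan \cite[Proposition 3.3]{jc}. They show, without duality, that the adversary's value equals one of the $n$ objective functions, whose index depends on the action. They do not state the result as a maximum over all indices, but their lower bound is valid for every index, so their argument yields the theorem. This is the simplest earlier proof that we know of. Our identity \eqref{eq:gap} is a rearrangement of their lower-bound computation.

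Our other ingredient is also classical. Moving mass between two coordinates of an optimizer is the usual way to justify the greedy rule \cite[Chapter 2]{mt} and to prove Gibbs' lemma in resource allocation \cite{danskin}. Our contribution is to combine the two ingredients so that the greedy solution is never needed. Section~\ref{sec:discussion} compares the proofs step by step.

\subsection{Notation}
The $i$-th component of $x\in\real^n$ is $x_i$. The indices $i,j$ range over $\{1,\dots,n\}$, and empty sums are zero. The optimal value of a maximization over actions is understood as a supremum, so we do not assume that it is attained.

\section{Continuous-Action Interval Markov Decision Processes}
\subsection{The model}
We use the model introduced in \cite{dlml}.
\begin{definition}[caIMDP]
A caIMDP consists of a state set $\Qimdp=\{q_1,\dots,q_n\}$, a non-empty action set $\Aimdp\subseteq\real^{n_{\Aimdp}}$, a reward $R:\Qimdp\to\real_{\geq0}$, and bounds $\Plow,\Pup:\Qimdp\times\Aimdp\times\Qimdp\to[0,1]$ such that, for all $q\in\Qimdp$ and $a\in\Aimdp$:
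\begin{equation}\label{eq:consistent}
\Plow(q,a,\cdot)\leq\Pup(q,a,\cdot),\qquad
\sum_{i}\Plow(q,a,q_i)\leq 1\leq\sum_{i}\Pup(q,a,q_i).
\end{equation}
\end{definition}
From now on we fix the current state $q$, and write $\Plow_i(a)=\Plow(q,a,q_i)$ and $\Pup_i(a)=\Pup(q,a,q_i)$. After action $a$, the adversary selects one of the \emph{feasible distributions}:
\begin{equation*}
\Gamma_{q,a}=\Big\{p\in\real^n:\ \sum_i p_i=1,\quad \Plow_i(a)\leq p_i\leq\Pup_i(a)\ \text{for all }i\Big\}.
\end{equation*}

\subsection{Value iteration and its max-min problem}
For a horizon $N$ and a factor $\gamma\geq0$, pessimistic value iteration starts from $V_N=R$ and computes:
\begin{equation*}
V_{k-1}(q)=R(q)+\gamma\max_{a\in\Aimdp}\min_{p\in\Gamma_{q,a}}\sum_i p_iV_k(q_i),\qquad k=N,\dots,1.
\end{equation*}
Writing $v_i=V_k(q_i)$, the task at each step is therefore:
\begin{equation}\label{eq:Mm}\tag{Mm}
\max_{a\in\Aimdp}W(a),\qquad\text{where}\quad W(a)=\min_{p\in\Gamma_{q,a}}p^\top v.
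\end{equation}
The minimum exists because $\Gamma_{q,a}$ is compact and non-empty: by \eqref{eq:consistent}, the segment joining the vectors of lower and upper bounds contains a point whose components sum to $1$.

\section{Decomposing the max-min problem}
Label the states so that $v_1\geq\dots\geq v_n$, and define:
\begin{equation*}
f_j(a)=v_j+\sum_{i<j}(v_i-v_j)\Plow_i(a)+\sum_{i>j}(v_i-v_j)\Pup_i(a).
\end{equation*}
The decomposed problem of \cite{dlml} is:
\begin{equation}\label{eq:MP}\tag{MP}
\max_{j=1,\dots,n}\ \max_{a\in\Aimdp}\ f_j(a).
\end{equation}
An action $a_\star$ \emph{solves} \eqref{eq:MP} if $f_j(a_\star)$ equals the optimal value of \eqref{eq:MP} for some $j$.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{dlml}}]\label{thm:main}
Consider a caIMDP, a state $q$, and real numbers $v_1\geq\dots\geq v_n$. Then:
\begin{equation}\label{eq:pointwise}
W(a)=\max_{j=1,\dots,n}f_j(a)\qquad\text{for every }a\in\Aimdp.
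\end{equation}
Consequently, \eqref{eq:MP} and \eqref{eq:Mm} have the same optimal value, and every action that solves \eqref{eq:MP} also solves \eqref{eq:Mm}.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

The last sentence of Theorem~\ref{thm:main} is the statement of \cite{dlml}, and \eqref{eq:pointwise} is implicit in the proof given there. In words, our argument is the following. Let the adversary play optimally, and let $q_j$ be the least valuable state that is not filled to its upper bound. The states of lower value are then full. The states of higher value are at their lower bounds, since any excess would be better placed on $q_j$. These are exactly the bounds that appear in $f_j$.

\begin{remark}
Lower bounds enter $f_j$ with non-negative coefficients, and upper bounds with non-positive ones. Thus, on a convex action set, $f_j$ is affine if the bounds are affine, concave if $\Plow$ is concave and $\Pup$ is convex, and convex in the opposite case. This is how the three tractable cases of \cite[Section 3.2]{dlml} arise, with $\Aimdp$ a polytope in the first and the third.
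\end{remark}

\section{Numerical Example}
We illustrate the choice of $j$ on an instance that can be checked by hand. Let $v=(2,1,0)$ and $\Aimdp=[0,4]$, with bounds:
\begin{equation*}
\Plow(q,a,\cdot)=\tfrac{1}{10}(a,\,2,\,0),\qquad \Pup(q,a,\cdot)=\tfrac{1}{10}(10,\,4,\,4+a).
\end{equation*}
Then $f_1(a)=0.8-0.2a$, $f_2(a)=0.6$ and $f_3(a)=0.2+0.2a$. Table~\ref{tab:example} lists a minimizer $p$ for three actions. In each row, the last state below its upper bound selects the function that equals $W(a)$. The three problems in \eqref{eq:MP} have optimal values $0.8$, $0.6$ and $1$, so $a_\star=4$ solves \eqref{eq:Mm}.

\begin{table}[ht]
\centering
\caption{A minimizer $p$ and the index that it selects. The tight bound is in bold.}\label{tab:example}
\smallskip
\begin{tabular}{ccccccc}
\toprule
$a$ & $p$ & last $j$ with $p_j<\Pup_j(a)$ & $W(a)$ & $f_1(a)$ & $f_2(a)$ & $f_3(a)$\\
\midrule
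$0$ & $(0.2,\,0.4,\,0.4)$ & $1$ & $0.8$ & $\mathbf{0.8}$ & $0.6$ & $0.2$\\
$1.5$ & $(0.15,\,0.3,\,0.55)$ & $2$ & $0.6$ & $0.5$ & $\mathbf{0.6}$ & $0.5$\\
$4$ & $(0.4,\,0.2,\,0.4)$ & $3$ & $1$ & $0$ & $0.6$ & $\mathbf{1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion: comparison with earlier proofs}\label{sec:discussion}
\subsection{Proofs by duality}
The proof in \cite{dlml} invokes strong duality and eliminates $2n$ multipliers. It then cuts the range of the remaining multiplier into $n+1$ intervals, treats these in three cases, and merges the resulting $2n$ problems into $n$. The breakpoint argument of \cite{nilim} can replace the case analysis, but strong duality and the elimination remain. Our proof uses none of these steps.

\subsection{Proofs by construction}
Besides the lower bound, which we share with it, the route through \cite{jc} requires three steps:
\begin{enumerate}
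\item showing that there is a critical index $j$, namely one with
\begin{equation*}
\Plow_j(a)\ \leq\ 1-\sum_{i<j}\Plow_i(a)-\sum_{i>j}\Pup_i(a)\ \leq\ \Pup_j(a),
\end{equation*}
which takes a crossing argument on cumulative sums of the bounds;
\item building the greedy distribution for that index and checking that it is feasible;
\item checking that this distribution attains the lower bound.
\end{enumerate}
We replace all three by a single transfer of mass, and our index exists by its definition. Beyond elementary algebra, we use only that the minimum in \eqref{eq:Mm} exists. This is needed to pose the problem, and it is a standing assumption in \cite{dlml}. The saving over \cite{jc} is smaller than the saving over \cite{dlml}, as the constructive proof is already elementary. That proof also produces an explicit worst-case distribution, which ours does not, and which the theorem does not ask for.

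The usual exchange proof for the knapsack problem \cite{mt} likewise starts from the critical index and the greedy solution, and shows that an optimum agrees with that solution. Ties then need attention, since they allow other optima. We only show that certain products vanish, and a tie makes the corresponding product vanish by itself.

\section{Conclusion}
We have proved the decomposition theorem for caIMDPs in full, without solving the adversary's problem. Each objective in \eqref{eq:MP} differs from the worst-case value by a sum of non-negative terms, and any worst-case distribution points to an objective for which all these terms are zero.

\section{Technical proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a\in\Aimdp$, and let $p\in\Gamma_{q,a}$ attain $W(a)$. Since $\sum_ip_i=1$, for every $j$ we have $W(a)=v_j+\sum_i(v_i-v_j)p_i$, and so:
\begin{equation}\label{eq:gap}
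W(a)-f_j(a)=\sum_{i<j}(v_i-v_j)\big(p_i-\Plow_i(a)\big)+\sum_{i>j}(v_j-v_i)\big(\Pup_i(a)-p_i\big).
\end{equation}
Every factor on the right is non-negative, so $W(a)\geq f_j(a)$.

Now let $j$ be the last index with $p_j<\Pup_j(a)$, or $j=1$ if there is none. The second sum in \eqref{eq:gap} is then zero. If the first sum had a positive term, we would have $v_i>v_j$ and $p_i>\Plow_i(a)$ for some $i<j$, and also $p_j<\Pup_j(a)$ because $j>1$. Moving a small enough mass from $p_i$ to $p_j$ would keep $p$ feasible and strictly decrease $p^\top v$, contradicting minimality. Hence $W(a)=f_j(a)$, which proves \eqref{eq:pointwise}.

Maximizing \eqref{eq:pointwise} over $a$ shows that the two optimal values agree. Finally, if $f_j(a_\star)$ equals this common value, then $W(a_\star)\geq f_j(a_\star)$ shows that $a_\star$ solves \eqref{eq:Mm}.
\end{proof}

\end{document}
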